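# How Many Antennas Make Uplink Power Control Unnecessary? Sharp Thresholds for MMSE Receivers in Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract—** Power control and receive beamforming both manage uplink interference. We ask when the second makes the first redundant: how many antennas are needed before full power maximizes network utility, whatever the path gains? We consider $M$ links with individual power limits, $K$ antennas per base station, independent Rayleigh fading, and MMSE receivers with perfect channel knowledge.

When powers depend only on path gains, and the utility is the expected sum of log-SIRs, the answer is exact at every size. For $M\ge2$ mutually interfering links, full power is optimal for all gains if and only if $4K\ge 5M-6$. When powers may track the fading, we find sharp asymptotic thresholds on $K/M$ above which, with high probability, full power is the only stationary point. The threshold is $5/4$ for the sum of log-SIRs. In a single cell where all links use the whole band, it is about $1.06$ for proportionally fair Shannon rates and $2$ for the sum rate. For the proportionally fair multi-cell problem of Lan, Hande and Chiang, over power, beamforming and bandwidth, it is $1+\frac14(1+1/\Gamma)\ln(1+\Gamma)$, where $\Gamma$ bounds the direct-link SNR per tone. None of these results restricts the strength of the interference.

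## I. Introduction

### A. Overview and Related Work

Lan, Hande and Chiang [1] formulated uplink utility maximization jointly over power, beamforming and bandwidth, building on the load-spillage method of [2]. They proved global optimality of joint power control and beamforming for one base station and two users under an SNR bound, observed it in other simulated networks, and examined numerically how the three resources trade against one another.

That tradeoff suggests a question about its extreme point. A mobile lowers its power only to help other links, and antennas reduce the harm it does. Is there a number of antennas beyond which no mobile should ever back off? If so, the selfish choice of every mobile is also the network optimum, and prices need not be exchanged between cells.

The two classical receivers give degenerate answers. With zero forcing, the links decouple once $K\ge M$. With matched filters, a sufficiently strong interferer defeats any fixed array. The optimal linear receiver, the minimum-mean-square-error (MMSE) filter, nearly nulls a strong interferer and nearly ignores a weak one. Its SIR is most sensitive to an interferer of intermediate strength, which is why $K=M$ is generally not enough.

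Utility-based joint power and receiver control was studied further in [3], which gives a convergent alternating method and notes that it is unknown which utilities admit a convex formulation. In massive MIMO, the product of SIRs is a standard objective, maximized by geometric programming when the effective gains are held fixed [4], [5]. Full power is also used with MMSE combining as an approximation to the sum-rate optimum, for example in [6]. In a single cell with one antenna, sum-rate-optimal power control is binary [7]. We know of no earlier sharp condition, independent of the path gains, for exact optimality of full power with MMSE receivers.

The closest technical precedents are the exact SIR distribution of Gao, Smith and Clark [8] and the large-system equation of Tse and Hanly [9]. The first is our starting point. Formal differentiation of the second suggests our asymptotic constants. It does not give a finite-size criterion, or control powers chosen after the channels have been seen.

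### B. Summary of Results, Organization, and Notation

Under the fading model of Section II, we prove the following.

- For powers based on channel statistics and logarithmic SIR utility, full power is optimal in every network of interference degree at most $d$ if and only if $4K\ge5d-1$ (Theorem 1 in Section III).
- For powers based on instantaneous channels, the sharp ratio for this utility is $K/M=5/4$. In a single cell, an explicit formula gives the sharp ratio for a class of utilities (Theorems 2 and 3 in Section IV).
- For proportionally fair rates with all three resources optimized, we find the sharp ratio in terms of the direct-link SNR. Above it, with high probability, the problem has a unique stationary point, which each cell can compute on its own (Theorem 4 in Section V).

We write $\mathbf D(\mathbf x)$ for the diagonal matrix formed from $\mathbf x$, $(\cdot)^*$ for conjugate transpose, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Positive constants $c,C$ may depend on the fixed parameters of a statement, such as $\varepsilon$ or the utility, but never on gains, powers or dimensions. We use two functions throughout:
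$$\chi(z)=\frac z{1+z},\qquad f(z)=\frac z{(1+z)^2}.$$

## II. System Model and Problem Formulation

### A. System Model

There are $M$ single-antenna mobiles and $N\le M$ base stations (BSs), each with $K$ antennas. Mobile $i$ is served by BS $\sigma_i$ and uses power $0\le p_i\le p_i^m$. The noise power and the total bandwidth are normalized to one.

The channel from mobile $j$ to BS $n$ is $\sqrt{g_{nj}}\,\mathbf h_{nj}$. The vectors $\mathbf h_{nj}\sim\mathcal{CN}(\mathbf 0,\mathbf I_K)$ are independent. The path gains $g_{nj}\ge0$ are arbitrary deterministic numbers with $g_{\sigma_ii}>0$. Put $\tau_{nj}=g_{nj}p_j$.

Let $\mathcal C_i$ be the set of links that interfere with link $i$. With $n=\sigma_i$, the MMSE beamformer is $\mathbf w_i=\mathbf A_i^{-1}\mathbf h_{ni}$ and its SIR is $\gamma_i$, where
$$\mathbf A_i=\mathbf I+\sum_{j\in\mathcal C_i}\tau_{nj}\mathbf h_{nj}\mathbf h_{nj}^*,\qquad \xi_i=\mathbf h_{ni}^*\mathbf A_i^{-1}\mathbf h_{ni},\qquad \gamma_i=\tau_{ni}\xi_i. \tag{1}$$

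### B. Spillage

For $j\in\mathcal C_i$, define
$$\mu_{ij}=-\frac{\partial\ln\xi_i}{\partial\ln p_j}=\frac{\tau_{nj}|\mathbf w_i^*\mathbf h_{nj}|^2}{\mathbf w_i^*\mathbf A_i\mathbf w_i}\in[0,1],$$
and put $\mu_{ij}=0$ otherwise. This is the share of the interference plus noise at receiver $i$ that comes from mobile $j$. Borrowing the term from [2], we call $T_j=\sum_i\mu_{ij}$ the spillage of mobile $j$. For utilities $U_i$ and $\omega_i=\gamma_iU_i'(\gamma_i)$,
$$\frac{\partial}{\partial\ln p_j}\sum_iU_i(\gamma_i)=\omega_j-\sum_i\omega_i\mu_{ij}. \tag{2}$$

The result of [8] states that $\Pr(\xi_i>x)$ is the Taylor polynomial of degree $K-1$ of $e^x\prod_{l\in\mathcal C_i}(1+\tau_{nl}x)$, divided by that function. Equivalently,
$$\Pr(\xi_i>x)=\Pr(J_i(x)<K), \tag{3}$$
where $J_i(x)$ is a sum of independent variables: one Poisson of mean $x$, and one Bernoulli of mean $\chi(\tau_{nl}x)$ for each $l\in\mathcal C_i$. Let $J_{ij}(x)$ be this sum without its $j$th Bernoulli term.

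*Lemma 1:* For $j\in\mathcal C_i$,
$$\mathbb E\mu_{ij}=\int_0^\infty\Pr(J_{ij}(x)=K-1)\,f(\tau_{nj}x)\,\frac{dx}x. \tag{4}$$

*Proof:* We have $\mathbb E\ln\xi_i=\int_0^\infty[\Pr(\xi_i>x)-1_{x<1}]\,dx/x$. The derivative of (3) in $\ln\tau_{nj}$ is $-f(\tau_{nj}x)\Pr(J_{ij}(x)=K-1)$. We may differentiate under the expectation because $\mu_{ij}\le1$. We may differentiate under the integral because $f(e^yz)\le e^{|y|}f(z)$ and $\int_0^\infty f(z)\,dz/z=1$. ■

### C. Optimization Problem Formulation

All three problems below have the constraint $\mathbf 0\preceq\mathbf p\preceq\mathbf p^m$. The last two are problems of [1], and keep their names.

- **Problem S** maximizes $\sum_i\mathbb E\ln\gamma_i$ over deterministic $\mathbf p$.
- **Problem B** maximizes $\sum_iU(\gamma_i)$ for a given channel realization.
- **Problem OVERALL** maximizes $\sum_i\ln\beta_i$ for a given realization, where $\beta_i=b_i\ln(1+\gamma_i/b_i)$. The bandwidths $b_i\ge0$ are also variables, and sum to one in each cell.

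We substitute the MMSE beamformers, which are optimal at every $\mathbf p$. A *stationary point* is a KKT point of the resulting problem at which the utility is finite. Every global maximizer is stationary, and one exists by compactness.

When zero SIR has utility $-\infty$, the substitution loses no stationary points of the joint problem. Indeed, if $|\mathbf w^*\mathbf h|^2/\mathbf w^*\mathbf A\mathbf w$ is positive and stationary in $\mathbf w$, then $\mathbf A\mathbf w$ is parallel to $\mathbf h$.

## III. Optimization over Power with Channel Statistics

For an integer $L\ge1$, let $G_L$ have density $x^{L-1}e^{-x}/(L-1)!$, and define
$$\psi_L=\frac1L\max_{\tau>0}\mathbb Ef(\tau G_L).$$
Appendix A proves that
$$\frac1{4L+2}<\psi_L\le\frac1{4L+1}. \tag{5}$$
In particular, $\psi_L$ is decreasing. It is the largest mean share that one interferer can have at a receiver with $L$ more antennas than interferers.

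*Lemma 2:* If $|\mathcal C_i|\le K-L$ with $L\ge1$, then $\mathbb E\mu_{ij}\le\psi_L$ for all gains and powers.

*Proof:* Take $j\in\mathcal C_i$. Realize the Bernoulli terms of $J_{ij}(x)$ for all $x$ at once as $1\{Y_l\le\chi(\tau_{nl}x)\}$, with independent uniform $Y_l$, and condition on the $Y_l$. Let $\ell(x)$ be $K-1$ minus the sum of these terms. It is nonincreasing and at least $L$. The conditional probability in (4) is $P_x(\ell(x))$, where $P_x(\ell)=e^{-x}x^\ell/\ell!$.

Set $\ell_0=\min_{x>0}\max\{\ell(x),\lfloor x\rfloor\}\ge L$, attained at some $x_0$. For every $x$, the number $\ell_0$ lies between $\ell(x)$ and $\lfloor x\rfloor$. It is at most their maximum by definition. It is at least $\lfloor x\rfloor$ when $x\le x_0$, and at least $\ell(x)$ when $x\ge x_0$.

The sequence $P_x(\cdot)$ is unimodal with a mode at $\lfloor x\rfloor$. Hence $P_x(\ell(x))\le P_x(\ell_0)$ for all $x$, and the conditional integral is at most
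$$\int_0^\infty P_x(\ell_0)f(\tau_{nj}x)\frac{dx}x=\frac{\mathbb Ef(\tau_{nj}G_{\ell_0})}{\ell_0}\le\psi_{\ell_0}\le\psi_L.\qquad ■$$

A network has *degree at most $d$* if each link has at most $d$ interferers and interferes with at most $d$ links.

*Theorem 1:* (**Exact Threshold**) Let $K,d\ge1$. Full power solves Problem S in every network of degree at most $d$ if and only if
$$4K\ge5d-1.$$
When this fails, there is a counterexample with one cell and $d+1$ mutually interfering links. Thus the condition for $M\ge2$ mutually interfering links is $4K\ge5M-6$.

*Proof:* By (2), the derivative of the objective in $\ln p_j$ is $1-\mathbb ET_j$.

Suppose the condition holds. If $d=1$, then $T_j\le1$. If $d\ge2$, then $L=K-d\ge1$ and $d\le4L+1$, so Lemma 2 and (5) give $\mathbb ET_j\le d\psi_L\le1$. The objective is therefore nondecreasing in every power.

Now suppose $4K\le5d-2$, which forces $d\ge2$. Take one cell with $d+1$ mutually interfering links at full power, and let mobile 1 have mean received power $\tau$. Send each other gain either to infinity or to zero. If $r$ interferers of link $i\ne1$ become infinitely strong, dominated convergence in (4) gives
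$$\mathbb E\mu_{i1}\to\int_0^\infty P_x(K-1-r)f(\tau x)\frac{dx}x. \tag{6}$$

If $K>d$, make all $d$ other mobiles strong. Then $K-1-r=K-d=L$, and a suitable $\tau$ gives $\mathbb ET_1\to d\psi_L$. This exceeds one because $d\ge4L+2$.

If $2\le K\le d$, make exactly $K$ of them strong. If $K=1$, make none of them strong. In both cases at least two links have $r=K-1$. For each of these, the limit in (6) tends to one as $\tau\to\infty$.

In every case, some finite positive gains give $\mathbb ET_1>1$, and lowering $p_1$ improves the objective. ■

## IV. Joint Optimization over Beamforming and Power

We now allow the powers to depend on the fading. From here on, each cell is either *shared*, meaning that its links see interference from all other links, or *orthogonal*, meaning that they see interference only from the links of other cells.

Lemma 2 bounds the mean spillage at a fixed $\mathbf p$, but an optimizer can search for a $\mathbf p$ at which the spillage is atypical. We exclude this by counting. Backing off $k$ mobiles offers about $M^{O(k)}$ distinguishable choices. Stationarity requires all $k$ to have large spillage, which has probability $e^{-ckM}$.

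Assume $K\ge(1+\varepsilon)M$, and put $\rho=\sqrt{M/K}$ and $\mathbf H_n=[\mathbf h_{n1},\dots,\mathbf h_{nM}]$. Let $\Omega$ be the event that all singular values of every $\mathbf H_n/\sqrt K$ lie within $(1+\varepsilon)^{1/4}\rho$ of one. The tail bounds for extreme eigenvalues of complex Wishart matrices [10, Sec. 7] give $\Pr(\Omega^c)\le Ce^{-cM}$.

Call a utility $U$ *admissible* if it satisfies the following conditions.

1) It is twice continuously differentiable on $(0,\infty)$. Either $U(0+)=-\infty$, or $U$ is continuously differentiable on $[0,\infty)$.
2) The number $\lambda_U=\inf_{\gamma>0}(1+\gamma)^2U'(\gamma)$ is positive.
3) The function $\omega(\gamma)=\gamma U'(\gamma)$ has finite limits at $0$ and $\infty$, and $\ln\omega$ is Lipschitz in $\ln\gamma$.

In a single shared cell, we drop the BS index and define a normalized spillage
$$\tilde T_j=\frac1{f(\gamma_j)}\sum_i\omega(\gamma_i)\mu_{ij}.$$
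Appendix B shows that on $\Omega$ it extends continuously to zero powers and is at most $C$. It also proves the following lemma.

*Lemma 3:* Fix $\varepsilon,\eta,C_0>0$ and let $K\ge(1+\varepsilon)M$. Let $R_j$ denote $T_j$, or $\tilde T_j$ in a single shared cell with an admissible utility.

(a) For fixed $\mathbf p$ and $j$, $\sqrt{R_j(\mathbf p)}$ agrees on $\Omega$ with a random variable of variance at most $C/K$.

(b) Suppose $0\le m\le C_0\rho$ and $\mathbb E[R_j(\mathbf p)1_\Omega]\le m^2$ for every $j$ and every feasible $\mathbf p$. With probability at least $1-Ce^{-cM}$, every feasible $\mathbf p\ne\mathbf p^m$ has an index $j$ with
$$p_j<p_j^m\quad\text{and}\quad\sqrt{R_j(\mathbf p)}\le m+\eta\rho.$$

*Theorem 2:* (**Multi-Cell Optimality**) Let $U(\gamma)=\ln\gamma$ and $K\ge(5/4+\varepsilon)M$. For any path gains, with probability at least $1-Ce^{-cM}$, full power is the only stationary point of Problem B, and hence its global optimum. The constant $5/4$ cannot be lowered.

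*Proof:* Lemma 2 with $L=K-M+1$ gives
$$\mathbb ET_j\le m^2:=\frac{M}{4(K-M)}. \tag{7}$$
Here $m^2\le1/(1+4\varepsilon)$ and $m^2\le\frac54\rho^2$. Apply Lemma 3(b) with $\eta<1-(1+4\varepsilon)^{-1/2}$. At every $\mathbf p\ne\mathbf p^m$, some mobile below its power limit has $T_j<1$. By (2), the point is not stationary. Sharpness is the case $U=\ln\gamma$ of the next theorem. ■

*Theorem 3:* (**Single-Cell Threshold**) Consider Problem B in one shared cell with an admissible utility. Let $M\to\infty$ with $K/M\to\kappa\in(0,\infty)$, and define
$$\kappa_U=\sup_{\gamma>0}\left[\left(\frac\gamma{1+\gamma}\right)^2+\frac{\gamma U'(\gamma)}{\lambda_U}\right]\ge1. \tag{8}$$

(a) If $\kappa>\kappa_U$, then for any sequence of path gains, full power is the only stationary point with probability tending to one.

(b) If $\kappa_U>1$ and $\kappa<\kappa_U$, there are path gains for which, with probability tending to one, full power is not stationary.

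*Proof:* Equation (2) can be written as
$$\frac{\partial}{\partial p_j}\sum_iU(\gamma_i)=\frac{g_j\xi_j}{(1+\gamma_j)^2}\left[(1+\gamma_j)^2U'(\gamma_j)-\tilde T_j\right]. \tag{9}$$
If $U(0)$ is finite, this also holds at zero powers by continuity.

For $\kappa>1$ and $\mathbf p\succ\mathbf 0$, let $\delta>0$ solve the Tse–Hanly equation $\delta+\sum_i\chi(\tau_i\delta)=K$. Put $z_i=\tau_i\delta$ and $V=K-\sum_i\chi(z_i)^2$. Appendix C shows, uniformly in the gains and powers, that $\gamma_j/z_j\to1$ in probability and
$$\mathbb E[\tilde T_j1_\Omega]\le\frac1V\sum_i\omega(z_i)+o(1). \tag{10}$$
It also shows that the two sides differ by $o(1)$ when $z_j$ is a fixed positive number.

(a) By (8), and because $V\le K$, for large $M$ we have
$$\sum_i\omega(z_i)\le\lambda_U\big[V-(K-\kappa_UM)\big]\le\lambda_UV\,\frac{\kappa_UM}K.$$
Thus $\mathbb E[\tilde T_j1_\Omega]\le m^2$ for a constant $m^2<\lambda_U$. Bounded convergence extends this to zero powers. By Lemma 3(b), with probability tending to one, every $\mathbf p\ne\mathbf p^m$ has a mobile below its limit with $\tilde T_j<\lambda_U$. Its derivative (9) is positive.

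(b) First let $\kappa>1$. By (8), some $z'$ satisfies $\omega(z')/(\kappa-\chi(z')^2)>\lambda_U$. Hence some $z>0$ satisfies
$$(1+z)^2U'(z)<\frac{\omega(z')}{\kappa-\chi(z')^2}. \tag{11}$$
Set $\delta=K-\chi(z)-(M-1)\chi(z')$. Choose the gains so that at full power $\tau_1=z/\delta$ and $\tau_i=z'/\delta$ for $i\ge2$. Then $\gamma_1\to z$ in probability. By the equality case of (10), Lemma 3(a) and boundedness on $\Omega$, $\tilde T_1$ converges in probability to the right side of (11). So (9) is negative for $j=1$ with probability tending to one.

If $\kappa\le1$, choose $\kappa'\in(1,\kappa_U)$ and apply the construction to $\lfloor K/\kappa'\rfloor$ of the links. Give the remaining links sufficiently small gains. They perturb the existing terms of (2) arbitrarily little and add only nonpositive terms. ■

## V. Optimization over Three Physical Resources

In Problem OVERALL, let $\theta_i=\gamma_i/b_i$ be the SIR per tone. Differentiation gives
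$$\frac{\partial\ln\beta_i}{\partial\ln\gamma_i}=\omega_i=\frac1{\Lambda(\theta_i)},\qquad\frac{\partial\ln\beta_i}{\partial b_i}=\frac{1-\omega_i}{b_i},\qquad\Lambda(\theta)=\Big(1+\frac1\theta\Big)\ln(1+\theta). \tag{12}$$
The function $\Lambda$ increases from $1$ to $\infty$, while $\Lambda(\theta)/\theta$ decreases. A link with a very high SIR gains little from its last decibel, so the threshold must involve the direct-link SNR.

Let $M_n$ be the number of links in cell $n$. We say the network has *direct-link SNR at most $\Gamma$* if
$$KM_{\sigma_i}\,g_{\sigma_ii}\,p_i^m\le\Gamma\quad\text{for all }i.$$
The left side is the mean interference-free SNR per tone under an equal bandwidth split. Gains to other cells are unrestricted.

*Theorem 4:* (**Optimality and Sharpness**) Let $\Gamma>0$ and $\kappa_\Gamma=1+\Lambda(\Gamma)/4$.

(a) Suppose the direct-link SNR is at most $\Gamma$ and $K\ge(1+\varepsilon)\kappa_\Gamma M$. With probability at least $1-Ce^{-cM}$, Problem OVERALL has exactly one stationary point. It is the global optimum and has $\mathbf p=\mathbf p^m$. The constants depend only on $\varepsilon$.

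(b) Suppose $M\to\infty$ and $K/M\to\kappa\in(0,\kappa_\Gamma)$. There are networks with direct-link SNR at most $\Gamma$ in which, with probability tending to one, no stationary point has $\mathbf p=\mathbf p^m$.

*Proof:* Write $\Lambda=\Lambda(\Gamma)$.

(a) Except with probability $Me^{-cK}$, every direct channel satisfies $\|\mathbf h_{\sigma_ii}\|^2\le(1+\varepsilon/2)K$. At a stationary point, $(1-\omega_i)/b_i$ is constant within each cell by (12). The link of cell $n$ with the largest $\theta_i$ therefore has the largest bandwidth, which is at least $1/M_n$. Since $\xi_i\le\|\mathbf h_{\sigma_ii}\|^2$, it follows that every link has $\theta_i\le(1+\varepsilon/2)\Gamma$. Hence
$$\frac1{(1+\varepsilon/2)\Lambda}\le\omega_i\le1.$$

The number $m$ in (7) satisfies $m^2\le1/((1+\varepsilon)\Lambda)$ and $m^2\le\frac54\rho^2$. Also $\rho^2\le4/\Lambda$. Apply Lemma 3(b) with $\eta$ chosen so that $(1+\varepsilon)^{-1/2}+2\eta<(1+\varepsilon/2)^{-1/2}$. A stationary point with $\mathbf p\ne\mathbf p^m$ would have a mobile below its limit for which
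$$\sum_i\omega_i\mu_{ij}\le T_j<\frac1{(1+\varepsilon/2)\Lambda}\le\omega_j.$$
This makes (2) positive, a contradiction.

At $\mathbf p=\mathbf p^m$, each $\beta_i$ is strictly concave in $b_i$, and so is $\ln\beta_i$. The stationary bandwidth allocation is therefore unique.

(b) Take one link per cell, so that $b_i=1$, and take unit power limits. Choose $\eta\in(0,1)$ with $\eta\kappa<\Lambda/4$. Put $L=\max\{K-M+1,\lceil\eta K\rceil\}$ and $r=K-1-L$. Then $0\le r\le M-2$ for large $M$, and $L/M$ has a positive limit below $\Lambda/4$.

BS 1 hears only mobile 1, with gain $\Gamma/K$. At full power, $\omega_1\to1/\Lambda$ in probability. Every other BS hears mobile 1 with gain $1/L$, its own mobile with gain $1/g$, and $r$ further mobiles with gain $g$. All remaining gains are zero.

Let $g\to\infty$ with $M$ fixed. For $i\ge2$, we have $\omega_i\to1$, and receiver $i$ projects onto the $(L+1)$-dimensional orthogonal complement of its strong interferers. Splitting the projected signal along and across the projected channel of mobile 1 gives
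$$\mu_{i1}\to\frac{f(t)|\zeta|^2}{|\zeta|^2/(1+t)+G_L}\le\frac{|\zeta|^2}{4G_L}.$$
Here $t$ is the projected power of mobile 1, and $\zeta\sim\mathcal{CN}(0,1)$ is independent of $G_L$.

These limits are independent across $i$ and have second moments $O(L^{-2})$. By (6), each has mean $\mathbb Ef(G_L/L)/L=(1+o(1))/(4L)$. By Chebyshev's inequality, their sum converges in probability to $\lim M/(4L)>1/\Lambda$. Taking $g$ finite but sufficiently large for each $M$ makes (2) negative for $j=1$, with probability tending to one. ■

In the regime of part (a), any method that converges to a stationary point finds the global optimum. Iteration between cells is not even needed. Each mobile transmits at full power, and each BS forms its MMSE filters and solves its own concave bandwidth problem.

## VI. Numerical Values

Table I evaluates the thresholds. For $U=\ln\gamma$, $\ln\ln(1+\gamma)$ and $\ln(1+\gamma)$, the values of $\lambda_U$ are $4$, $e$ and $1$. In the second case, (8) becomes
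$$\kappa_U=\max_{r>0}\left[(1-e^{-r})^2+\frac{1-e^{-r}}{e\,r}\right],$$
with the maximum near $r=4.9$.

**TABLE I.** Asymptotic antennas per link needed for full power to be optimal.

| Setting | Utility | Threshold on $K/M$ |
|---|---|---|
| One or many cells | $\ln\gamma$ | $5/4$ |
| One shared cell | $\ln\ln(1+\gamma)$ | $\approx1.06$ |
| One shared cell | $\ln(1+\gamma)$ | $2$ |
| OVERALL, $\Gamma=0$, $10$, $20$ dB | $\ln\beta$ | $\approx1.35$, $1.66$, $2.17$ |

At finite sizes, Theorem 1 shows that $K=M$ antennas suffice for Problem S with mutually interfering links exactly when $M\le6$. An array of 64 antennas suffices for 52 links and not for 53.

## VII. Conclusion and Future Work

Under independent Rayleigh fading, enough antennas remove the benefit of power control entirely, and the number needed does not depend on how strong the interferers are. For logarithmic SIR utility it is about five antennas for every four links, with an exact finite-size rule when powers follow channel statistics.

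Correlated fading and channel estimation errors are not covered. The example in Theorem 4(b) uses mobiles that are not attached to their strongest BS, so the multi-cell threshold may be lower under that association rule. It would also be useful to replace $M$ by the interference degree in Theorems 2 and 4.

## Appendix A: Proof of the Bounds (5)

Write $G=G_L$. The function $\mathbb Ef(G/a)$ vanishes as $a\to0$ and as $a\to\infty$, so it has a maximizer $a>0$. Put $y=(G-a)/(G+a)$ and $s=\mathbb E(1-y^2)$. Since $4f(G/a)=1-y^2$, we have $\psi_L=s/(4L)$. Stationarity in $a$ gives $\mathbb E[y(1-y^2)]=0$.

Integration by parts gives $\mathbb E[(G-L)q(G)]=\mathbb E[Gq'(G)]$. We also have $G\,dy/dG=(1-y^2)/2$ and $G(1-y)=a(1+y)$. Taking $q=1-y$ and then $q=1-y^2$ yields
$$(a+L)(1+\mathbb Ey)-2L=-\frac s2,\qquad 2a(1+\mathbb Ey)-(a+L)s=0.$$
Eliminating $\mathbb Ey$, we obtain
$$\psi_L=\frac1{1+(a+L)^2/a}\le\frac1{4L+1}.$$

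For $L\ge2$, we have $\mathbb E[1/f(G/L)]=4+1/(L-1)$. The strict form of Jensen's inequality gives
$$\psi_L>\frac1{4L+L/(L-1)}\ge\frac1{4L+2}.$$
Finally, $\psi_1\ge\mathbb Ef(G_1)=2\int_0^\infty e^{-x}(1+x)^{-1}dx-1=0.192\ldots>1/6$.

## Appendix B: Proof of Lemma 3

*Step 1: A representation that is regular at all powers.* Fix a BS $n$. Put $\boldsymbol\Delta=\mathbf H_n^*\mathbf H_n/K-\mathbf I$ and $\phi_j=\phi_{nj}=\arctan\sqrt{K\tau_{nj}}$. If the cell is orthogonal, set $\phi_j=0$ for its own links. Define
$$\mathbf S=\mathbf D(\sin\boldsymbol\phi),\qquad\mathbf B=(\mathbf I+\mathbf S\boldsymbol\Delta\mathbf S)^{-1},\qquad\mathbf X=\boldsymbol\Delta-\boldsymbol\Delta\mathbf S\mathbf B\mathbf S\boldsymbol\Delta,$$
$$u_j=1-X_{jj}\sin^2\phi_j,\qquad v_j=1+X_{jj}\cos^2\phi_j.$$
Note that $\mathbf B=\mathbf I-\mathbf S\mathbf X\mathbf S$.

First suppose all angles are positive. The MMSE error matrix at this BS is
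$$\mathbf Q=\big[\mathbf I+\mathbf D(\tan\boldsymbol\phi)(\mathbf I+\boldsymbol\Delta)\mathbf D(\tan\boldsymbol\phi)\big]^{-1}=\mathbf D(\cos\boldsymbol\phi)\,\mathbf B\,\mathbf D(\cos\boldsymbol\phi).$$
Thus $Q_{jj}=u_j\cos^2\phi_j$ and $1-Q_{jj}=v_j\sin^2\phi_j$. For $\sigma_i=n$ and $j\ne i$, the matrix inversion lemma gives $Q_{ii}=1/(1+\gamma_i)$ and $\partial Q_{ii}/\partial\ln p_j=|Q_{ij}|^2$. Therefore
$$\xi_i=K\frac{v_i}{u_i},\qquad\mu_{ij}=\frac{|X_{ij}|^2\sin^2\phi_j\cos^2\phi_j}{u_iv_i}. \tag{13}$$

On $\Omega$, we have $\|\boldsymbol\Delta\|\le C\rho$, and the spectrum of $\mathbf I+\boldsymbol\Delta$ lies in $[1/\nu,\nu]$ for a constant $\nu\ge1$. The same interval contains the spectrum of $\mathbf B^{-1}=\mathbf D(\cos\boldsymbol\phi)^2+\mathbf S(\mathbf I+\boldsymbol\Delta)\mathbf S$. Hence $\|\mathbf X\|\le C\rho$ and $u_j=B_{jj}\in[1/\nu,\nu]$. The inequalities
$$(1+\nu\tan^2\phi_j)^{-1}\le Q_{jj}\le(1+\nu^{-1}\tan^2\phi_j)^{-1}$$
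give $v_j\in[1/\nu,\nu]$.

These bounds and (13) extend to zero angles by continuity. This covers orthogonal cells, since $\xi_i$ and $\mu_{ij}$ do not depend on the power of link $i$ itself.

Define an $M\times M$ matrix $\mathbf Z$ with zero diagonal, computing row $i$ at BS $\sigma_i$. For $R_j=T_j$ and $R_j=\tilde T_j$ respectively, its off-diagonal entries are
$$Z_{ij}=\frac{X_{ij}\sin\phi_j\cos\phi_j}{\sqrt{u_iv_i}}\qquad\text{or}\qquad Z_{ij}=\frac{\sqrt{\omega(\gamma_i)}\,X_{ij}}{\sqrt{u_iv_iu_jv_j}}.$$
In both cases $R_j=\|\mathbf Z\mathbf e_j\|^2$, where the second case uses $f(\gamma_j)=Q_{jj}(1-Q_{jj})$. This also proves the stated continuity and boundedness of $\tilde T_j$.

*Step 2: Continuity estimates.* The rows of $\mathbf Z$ belonging to one BS are rows of $\mathbf D_1(\mathbf X-\operatorname{diag}\mathbf X)\mathbf D_2$, with bounded diagonal factors. At fixed angles, the $j$th entry of each factor is uniformly Lipschitz in $(u_j,v_j)\in[1/\nu,\nu]^2$. For the factor $\sqrt{\omega(\gamma_j)}$, this follows from admissibility and $\gamma_j=(v_j/u_j)\tan^2\phi_j$.

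For two channel realizations in $\Omega$ and the same powers, the resolvent identity gives
$$\|\mathbf X-\mathbf X'\|_F\le C\|\boldsymbol\Delta-\boldsymbol\Delta'\|_F\le CK^{-1/2}\|\mathbf H_n-\mathbf H_n'\|_F.$$
The diagonal factors obey the same bound. Different BSs occupy disjoint rows of $\mathbf Z$, so
$$\|\mathbf Z-\mathbf Z'\|_F^2\le\frac CK\sum_n\|\mathbf H_n-\mathbf H_n'\|_F^2. \tag{14}$$

Next fix a realization in $\Omega$ and change every angle by at most $1/M$. Each $\mathbf X$ changes by at most $C\rho/M$ in operator norm, and each $u_j,v_j$ by at most $C/M$. In the first case, each column of $\mathbf Z$ changes by at most $C\rho\sqrt N/M$. In the second case $N=1$, and we also use the uniform continuity of $(\phi,t)\mapsto\sqrt{\omega(t\tan^2\phi)}$ on $[0,\pi/2]\times[\nu^{-2},\nu^2]$. In both cases, for large $M$,
$$\text{each column of }\mathbf Z\text{ changes by at most }\eta\rho/3. \tag{15}$$

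*Step 3: Concentration.* Fix $\mathbf p$ and a set $\mathcal S$ of $k\ge1$ links. By (14), $(\sum_{j\in\mathcal S}R_j)^{1/2}$ is $C/\sqrt K$-Lipschitz on $\Omega$. McShane's extension theorem gives a function $F$ of all channel realizations that agrees with it on $\Omega$ and has the same Lipschitz constant. Gaussian concentration [11] gives
$$\operatorname{Var}F\le C/K,\qquad\Pr(F>\mathbb EF+t)\le e^{-cKt^2}.$$
Taking $k=1$ proves part (a).

Under the hypothesis of part (b), the triangle inequality in $L^2$ gives $|\mathbb EF|\sqrt{\Pr(\Omega)}\le m\sqrt k+C/\sqrt K$. Since $1/\sqrt K=\rho/\sqrt M$ and $m\le C_0\rho$, we have $\mathbb EF\le\sqrt k(m+\eta\rho/3)$ for large $M$. As $K\rho^2=M$, it follows that
$$\Pr\Big(\Omega\text{ and }\sum_{j\in\mathcal S}R_j(\mathbf p)>k(m+2\eta\rho/3)^2\Big)\le e^{-ckM}. \tag{16}$$

*Step 4: Counting.* Each angle $\phi_{nj}$ is continuous and nondecreasing in $p_j$, and $\sum_n\phi_{nj}\le N\pi/2$. For each attained multiple of $1/M$, choose one power at which this sum takes that value. This gives a grid of at most $3M^2$ powers for mobile $j$. Every feasible $p_j$ is within $1/M$ of a grid point in all its angles.

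Apply (16) to each nonempty $\mathcal S$, and to each power vector that takes grid values on $\mathcal S$ and full power elsewhere. The total failure probability is at most
$$\Pr(\Omega^c)+\sum_{k=1}^M(3M^3)^ke^{-ckM}\le Ce^{-c'M}.$$

Outside this failure event, take any $\mathbf p\ne\mathbf p^m$ and let $\mathcal S=\{j:p_j<p_j^m\}$. Round its coordinates in $\mathcal S$ to the grid. At the rounded point, some $j\in\mathcal S$ has $\sqrt{R_j}\le m+2\eta\rho/3$. Now (15) proves part (b). Small values of $M$ are absorbed into $C$.

## Appendix C: Mean Spillage in a Single Cell

Here $K/M\to\kappa>1$. We have $V=\delta+\sum_if(z_i)$ and $K-M\le\delta\le V\le K$, so both $\delta$ and $V$ are of order $M$. All estimates are uniform in the gains and powers.

The mean of $J_i(x)$ is $K+O(1)$ at $x=\delta$, and its derivative in $x$ is at least one. Its variance is at most its mean. Equation (3) and Bernstein's inequality therefore give
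$$\Pr\big(\max_i|\xi_i/\delta-1|>M^{-1/4}\big)\le Ce^{-c\sqrt M}. \tag{17}$$
In particular, $\gamma_j/z_j\to1$ in probability.

We next show that for $i\ne j$,
$$\mathbb E\mu_{ij}=(1+o(1))f(z_j)/V. \tag{18}$$
Let $q(y)=\Pr(J_{ij}(\delta e^y)=K-1)$. By (4), $\mathbb E\mu_{ij}=\int q(y)f(z_je^y)\,dy$. The ratio $f(z_je^y)/f(z_j)$ lies between $e^{-|y|}$ and $e^{|y|}$.

Let $a(y)=\mathbb EJ_{ij}(\delta e^y)$. The corresponding variance is $a'(y)$, and
$$a(0)=K+O(1),\qquad a'(0)=V+O(1),\qquad|a''|\le a'.$$
On $|y|\le y_0:=M^{-2/5}$, it follows that $a'(y)=(1+o(1))V$ and $a(y)=K+Vy+O(M^{1/5})$.

For a sum of independent Bernoulli variables with variance $v$, each point probability differs from the normal density with the same mean and variance by at most $C/v$, with an absolute constant [12]. A Poisson summand is allowed by taking limits. Integrating this estimate, and using $Vy_0\gg\sqrt V$, gives
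$$\int_{-y_0}^{y_0}q(y)\,dy=\frac{1+o(1)}V,\qquad q(0)\ge cM^{-1/2}.$$

Bernstein's inequality gives $q(\pm y_0)\le e^{-cM^{1/5}}$. Moreover $q$ is log-concave, being proportional to
$$\frac{\exp\big((K-1)y-\delta e^y\big)}{\prod_{l\ne i,j}(1+z_le^y)}.$$
Thus $q(y)\le e^{-cM^{3/5}|y|}$ for $|y|\ge y_0$ and large $M$. The integral of $q(y)e^{|y|}$ over this range is $o(1/V)$, which proves (18).

Let $\Omega'$ be $\Omega$ with the exceptional event in (17) removed. Both $\ln f$ and $\ln\omega$ are Lipschitz in the logarithm of their argument. Hence on $\Omega'$,
$$\tilde T_j=(1+o(1))\frac1{f(z_j)}\sum_i\omega(z_i)\mu_{ij}.$$
On $\Omega\setminus\Omega'$ we have $\tilde T_j\le C$. Taking expectations and using (18) proves (10).

If $z_j$ is fixed and positive, the right side of the last display is always $O(M)$. Its expectation outside $\Omega'$ is then $o(1)$. The omitted term $i=j$ contributes only $O(1/M)$ to the right side of (10), which proves the equality case.
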